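\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\r{\mathbf{r}}
\def\s{\mathbf{s}}
\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\O{\mathcal{O}}
\def\o{\mathfrak{o}}
\def\H{\mathcal{H}}
\def\P{\mathcal{P}}
\def\cost{\mathtt{Cost}}
\def\rhob{\boldsymbol{\rho}}

\title{An Elementary Proof of the Characterization of Automated Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy, Chen, and Vaughan showed that a market maker obeying five natural conditions charges according to a convex potential function, and that its reachable prices form the convex hull of the security payoffs. Their argument rests on three results of convex analysis: Jensen's theorem on midpoint convexity, the tangent inequality for convex functions, and the separating hyperplane theorem.

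In this paper, we give a short proof that uses none of them. We halve a trade repeatedly and follow its cost per unit. The conditions say directly that this sequence is nonincreasing, stays above the worst payoff of the trade, and tends to the instantaneous price. Convexity follows immediately. A one-line recursion, borrowed from the analysis of the perceptron, then exhibits each price vector as a limit of averages of payoff vectors.
\end{abstract}

\section{Introduction}

A \emph{contingent security} is a contract whose payoff is settled by an uncertain event. For example, a farmer who fears a dry summer might buy a contract that pays \$1 for each day in July without rain. If the contract trades at \$20, we may read this price as a forecast of twenty dry days. An \emph{automated market maker} keeps such a market open by quoting a cost for any bundle of securities that a trader wishes to buy or sell.

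Which rules for quoting costs are reasonable? Abernethy, Chen, and Vaughan~\cite{ACV11} answered this question for an arbitrary finite menu of securities with bounded payoffs. They imposed five conditions on the market maker, and showed that costs must then be differences of a convex function whose gradients fill out the convex hull of the payoff vectors. This characterization is the main theorem of their paper, and it is what allows them to treat market design as convex optimization.

Their proof is brief on the page because it calls on three outside results. It first passes from midpoint convexity to convexity, which is Jensen's theorem~\cite{J06} and is usually proved by an induction over dyadic weights and a density argument. It then supposes that some price vector lies outside the hull and separates it by a hyperplane. Finally, it uses the tangent inequality for convex functions to turn this hyperplane into an arbitrage at a different state of the market.

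In this paper, we prove the theorem from the definitions, working at a single state of the market and without arguing by contradiction. One monotone sequence takes the place of both Jensen's theorem and the tangent inequality. Expanding one square takes the place of separation. The whole argument, given in Appendix~\ref{app:main}, uses no compactness, projection, or duality.

\paragraph{Preliminaries and Related Work:}
A cost function based market maker fixes a function $C:\reals^K\to\reals$. When $\q$ is the vector of shares sold so far, it charges $C(\q+\r)-C(\q)$ for the bundle $\r$, and its instantaneous prices are $\nabla C(\q)$. The best known example is Hanson's Logarithmic Market Scoring Rule (LMSR)~\cite{H03}, for which $C(\q)=b\log\sum_i e^{q_i/b}$.

The model, the conditions, and the two theorems below are due to Abernethy, Chen, and Vaughan~\cite{ACV11,ACV13}. Frongillo and Waggoner~\cite{FW18} later derived cost functions from different axioms, by way of scoring rules and convex duality; see also~\cite{FPW24}. Cotton~\cite{C26} recently stressed that the absence of arbitrage is a separate matter from convexity, and noted that a price outside the hull can be exploited by a sufficiently small trade. His argument finds that trade with the separating hyperplane theorem. We also use small trades and keep the two matters apart.

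Both of our tools are classical. Monotonicity of difference quotients is the textbook route from convexity to the tangent inequality~\cite[Theorem~23.1]{R70}. We observe that one of the market conditions already \emph{is} this monotonicity along powers of two, so convexity need not be established first. Our recursion is the one in Novikoff's analysis of the perceptron~\cite{N62}, and it also underlies Blackwell approachability~\cite{B56} and herding~\cite{W09}. Blum, Har-Peled, and Raichel~\cite[Remark~2.7]{BHR16} describe how it approximates a point that is known to lie in a convex hull. Here it serves to show that a point lies there. Our contribution is only to assemble these ideas into a simpler proof.

\section{A Direct Route to the Characterization}

Let $\O$ be a nonempty, possibly infinite, set of outcomes. There are $K$ securities, whose payoffs are given by a bounded function $\rhob:\O\to\reals^K_+$. A \emph{bundle} $\r\in\reals^K$ pays $\rhob(\o)\cdot\r$ when the outcome is $\o$. We write $\H$ for the convex hull of $\rhob(\O)$, a bar for closure, and $\|\cdot\|$ for the Euclidean norm.

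In Section~\ref{sec:conditions}, we state the conditions and the theorem. In Section~\ref{sec:idea}, we explain the proof.

\subsection{Recalling the Conditions on the Market Maker}
\label{sec:conditions}

Let $\cost(\r\mid\r_1,\ldots,\r_t)$ be the amount charged for $\r$ after the purchases $\r_1,\ldots,\r_t$, where $t\geq0$. As is implicit in~\cite{ACV11}, buying nothing at the outset is free: $\cost(\0\mid\emptyset)=0$. The first condition says that two consecutive purchases may be merged.

\begin{condition}[Path Independence]\label{c:path}
For every history $\r_1,\ldots,\r_t$ and all bundles $\r,\r'$,
\[
\cost(\r+\r'\mid\r_1,\ldots,\r_t)=\cost(\r\mid\r_1,\ldots,\r_t)+\cost(\r'\mid\r_1,\ldots,\r_t,\r).
\]
\end{condition}

This is enough to produce a potential function.\footnote{Proofs of the numbered results are collected in the appendix.}

\begin{theorem}[\cite{ACV11}]\label{t:potential}
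If Condition~\ref{c:path} holds, there is a function $C:\reals^K\to\reals$ such that the cost of $\r$ after any purchases with sum $\q$ is $C(\q+\r)-C(\q)$.
\end{theorem}

The other conditions concern $C$. The second asks that prices be defined at every state.

\begin{condition}[Existence of Instantaneous Prices]\label{c:smooth}
The function $C$ is differentiable on $\reals^K$.
\end{condition}

We write $\P=\{\nabla C(\q):\q\in\reals^K\}$ for the set of price vectors. The third condition says that a second copy of a bundle is never cheaper than the first.

\begin{condition}[Information Incorporation]\label{c:info}
$C(\q+2\r)-C(\q+\r)\geq C(\q+\r)-C(\q)$ for all $\q,\r$.
\end{condition}

The fourth rules out a purchase that is profitable in every outcome.

\begin{condition}[No Arbitrage]\label{c:arb}
Given any $\q,\r$, some outcome $\o$ satisfies $\rhob(\o)\cdot\r\leq C(\q+\r)-C(\q)$.
\end{condition}

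The last lets a trader move prices to match her beliefs. In~\cite{ACV11} she may use an infinite quantity vector to do so. Following the journal version~\cite{ACV13}, we understand this as a limit.

\begin{condition}[Expressiveness]\label{c:express}
$\E_{\o\sim\p}[\rhob(\o)]\in\overline{\P}$ for every distribution $\p$ on $\O$.
\end{condition}

We can now state the main theorem.

\begin{theorem}[\cite{ACV11,ACV13}]\label{t:main}
If Conditions~\ref{c:smooth}--\ref{c:express} hold, then $C$ is convex and $\overline{\P}=\overline{\H}$.

In particular, if $\H$ is closed, as it is for finite $\O$, then the prices reachable exactly or in the limit are precisely the points of $\H$. If in addition the expectations in Condition~\ref{c:express} are attained at finite quantity vectors, then $\P=\H$.
\end{theorem}

In~\cite{ACV11} the conclusion is printed simply as $\P=\H$, with limiting prices and the closedness of $\H$ left implicit. Nothing is lost by making them explicit: Section~\ref{sec:examples} shows that the equality can fail if either qualification is dropped.

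\subsection{Proving the Theorem via Halving and Averaging}
\label{sec:idea}

Suppose that a trader buys only a fraction $2^{-k}$ of the bundle $\r$, and consider her cost per unit. Information incorporation says that this cost does not rise as $k$ grows. No arbitrage says that it never drops below the worst payoff of $\r$. Its limit is the instantaneous price of $\r$. Therefore
\begin{equation}\label{e:key}
\inf_{\o\in\O}\rhob(\o)\cdot\r\;\leq\;\nabla C(\q)\cdot\r\;\leq\;C(\q+\r)-C(\q).
\end{equation}

The right inequality makes $C$ the maximum of its tangent planes, and hence convex. The left inequality places $\nabla C(\q)$ in $\overline{\H}$. To see why, list outcomes one at a time and keep the running total of payoff vector minus price vector. The left inequality always offers a next outcome whose contribution has inner product at most $1$ with the current total. The total then grows only like $\sqrt{n}$, so the average payoff converges to the price. Expressiveness supplies the opposite inclusion.

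A reader who is willing to quote the separating hyperplane theorem may skip the averaging, since the left inequality says that $\nabla C(\q)$ lies in every closed halfspace containing the payoffs. Some such step is unavoidable. For a linear cost $C(\q)=\x\cdot\q$, the claim that no arbitrage forces $\x\in\overline{\H}$ is the separation theorem for $\x$ and $\overline{\H}$.

The averaging step also helps with the known converse~\cite{ACV13}, which we use to check our examples.

\begin{proposition}\label{p:converse}
If $\H$ is closed and $C$ is convex and differentiable with $\overline{\P}=\H$, then Conditions~\ref{c:smooth}--\ref{c:express} hold.
\end{proposition}

\subsection{Two Examples}
\label{sec:examples}

These examples concern only the wording of Theorem~\ref{t:main} and play no part in its proof.

First, consider the LMSR $C(\q)=\log(e^{q_1}+e^{q_2})$ with payoff vectors $(1,0)$ and $(0,1)$. Here $\H$ is a closed segment, and $\P$ is that segment without its endpoints. Conditions~\ref{c:smooth}--\ref{c:express} hold by Proposition~\ref{p:converse}, yet $\P\neq\H$. Limiting prices must therefore be counted.

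Second, let $\Pi\subseteq\reals^2_+$ consist of the points within distance $1$ of the segment from $(1,1)$ to $(2,1)$, and let $C(\q)=\max_{\x\in\Pi}(\x\cdot\q-\|\x\|^2/2)$. For any nonempty compact convex $\Pi$, this function is convex and differentiable, and $\nabla C(\q)$ is the point of $\Pi$ nearest to $\q$~\cite{M65}. Thus $\P=\Pi$. With $\O=\Pi$ and $\rhob$ the identity, Conditions~\ref{c:smooth}--\ref{c:express} hold, and every expectation is attained at a finite quantity vector.

Now delete the outcome $\z=(1,2)$. A nonzero linear function that is minimized over $\Pi$ at $\z$ is a positive multiple of $-x_2$, so it is also minimized at $(2,2)$. Hence Condition~\ref{c:arb} survives the deletion, and the others plainly do. But $\z$ is an extreme point of $\Pi$, so now $\H=\Pi\setminus\{\z\}\neq\P$. The closure of $\H$ is therefore needed as well.

\section{Relaxing the Assumptions on the Payoffs}

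So far we have taken payoffs to be bounded, as in~\cite{ACV11}. This was used only in the averaging step, and it can be avoided by giving less weight to outcomes with large payoffs.

\begin{proposition}\label{p:unbounded}
Theorem~\ref{t:main} holds for every $\rhob:\O\to\reals^K_+$, bounded or not, even if Condition~\ref{c:express} is imposed only for finitely supported distributions.
\end{proposition}

The closedness of $\H$ in the last sentence of Theorem~\ref{t:main} can also be relaxed. The separation argument of~\cite{ACV11} is valid whenever $\H$ is an intersection of open halfspaces, and~\eqref{e:key} covers this case too. Apply its right inequality to $-\r$ and then, as in~\cite{ACV11}, apply Condition~\ref{c:arb} at $\q-\r$. This gives
\[
\nabla C(\q)\cdot\r\geq C(\q)-C(\q-\r)\geq\rhob(\o)\cdot\r
\]
for some $\o$. So every open halfspace containing $\rhob(\O)$ contains $\P$, and $\P\subseteq\H$ for any such hull.

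\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{t:potential}}

This is the argument of~\cite{ACV11}, phrased in terms of total payments. Put $C(\q)=\cost(\q\mid\emptyset)$. By Condition~\ref{c:path}, merging the last two purchases of a history does not change the total paid. After repeated merging, the total paid for any history with sum $\q$ is seen to be $C(\q)$. This includes the empty history, since $C(\0)=0$. The cost of a further purchase $\r$ is the change in the total, which is $C(\q+\r)-C(\q)$. \qed

\subsection{Proof of Theorem~\ref{t:main}}
\label{app:main}

\emph{Halving.} Fix $\q$ and let $\x=\nabla C(\q)$. For a bundle $\r$ and $k=0,1,2,\ldots$, put
\[
a_k=2^k\bigl(C(\q+2^{-k}\r)-C(\q)\bigr).
\]
Condition~\ref{c:smooth} gives $a_k\to\x\cdot\r$. Condition~\ref{c:info} for the bundle $2^{-k-1}\r$ rearranges to $a_k\geq a_{k+1}$. Condition~\ref{c:arb} for the bundle $2^{-k}\r$ gives $a_k\geq\inf_{\o}\rhob(\o)\cdot\r$. Hence
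\[
\inf_{\o}\rhob(\o)\cdot\r\;\leq\;\x\cdot\r\;\leq\;a_0=C(\q+\r)-C(\q).
\]
The right inequality holds for all $\q$ and $\r$, with equality at $\r=\0$. So $C$ is the pointwise maximum of the affine functions $\q'\mapsto C(\q)+\nabla C(\q)\cdot(\q'-\q)$, and is convex.

\medskip\noindent
\emph{Averaging.} Let $D=\sup_{\o}\|\rhob(\o)-\x\|$ and $\s_0=\0$. Given $\s_n$, the left inequality with $\r=\s_n$ provides an outcome $\o_{n+1}$ with $(\rhob(\o_{n+1})-\x)\cdot\s_n\leq1$. Set $\s_{n+1}=\s_n+\rhob(\o_{n+1})-\x$. Expanding the square gives $\|\s_{n+1}\|^2\leq\|\s_n\|^2+2+D^2$, and therefore
\[
\Bigl\|\frac1n\sum_{i=1}^n\rhob(\o_i)-\x\Bigr\|=\frac{\|\s_n\|}{n}\leq\sqrt{\frac{2+D^2}{n}}\longrightarrow0.
\]
Thus $\P\subseteq\overline{\H}$.

Every point of $\H$ is an expected payoff, so Condition~\ref{c:express} gives $\H\subseteq\overline{\P}$, and gives $\H\subseteq\P$ when the expectations are attained. The stated equalities follow. \qed

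\subsection{Proof of Proposition~\ref{p:converse}}

Condition~\ref{c:smooth} is assumed, and Condition~\ref{c:info} is convexity at the midpoint of $\q$ and $\q+2\r$. By the mean value theorem, $C(\q+\r)-C(\q)=\y\cdot\r$ for some $\y\in\P\subseteq\H$. Since $\y$ is a convex combination of payoff vectors, one of them satisfies $\rhob(\o)\cdot\r\leq\y\cdot\r$, which is Condition~\ref{c:arb}. Finally, any expectation $\x=\E_{\o\sim\p}[\rhob(\o)]$ satisfies $\inf_{\o}\rhob(\o)\cdot\r\leq\x\cdot\r$ for all $\r$. This is all that the averaging step requires of $\x$, so $\x\in\overline{\H}=\overline{\P}$, which is Condition~\ref{c:express}. \qed

\subsection{Proof of Proposition~\ref{p:unbounded}}

The proof of Theorem~\ref{t:main} uses only finitely supported distributions, so just the averaging step needs to change. Choose $\o_{n+1}$ by the same rule, but set
\[
\s_{n+1}=\s_n+w_{n+1}(\rhob(\o_{n+1})-\x),\qquad w_i=\frac{1}{1+\1\cdot\rhob(\o_i)}\in(0,1],
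\]
where $\1$ is the all-ones vector. The increment has norm at most $1+\|\x\|$, and its inner product with $\s_n$ is at most $1$. As before, $\s_n/n\to\0$.

Let $W_n=w_1+\cdots+w_n$. Since $w_i\,\1\cdot\rhob(\o_i)=1-w_i$, we have $\1\cdot\s_n=n-(1+\1\cdot\x)W_n$. Dividing by $n$ shows that $(1+\1\cdot\x)W_n/n\to1$, so $n/W_n$ is bounded. Hence
\[
\sum_{i=1}^n\frac{w_i}{W_n}\rhob(\o_i)-\x=\frac{n}{W_n}\cdot\frac{\s_n}{n}\longrightarrow\0,
\]
and $\x\in\overline{\H}$. \qed

\end{document}
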